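\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\GD}{\Gamma_{\mathrm{DTE}}}
\DeclareMathOperator{\PoA}{PoA}

\title{Serving Simple Tasks with Time Windows from a Single Station:\\
A Short Proof of the Price of Anarchy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game of Yaz{\i}c{\i}o\u{g}lu, Bhat, and Aksaray in which $n$
robots choose trajectories to serve $m$ tasks with time windows, and each robot
is paid its marginal contribution. They proved that the price of anarchy is at
most $\max(m/n,1)$ if the robots share one station and every task is simple,
meaning that one robot completes it in one time step. We give a one-paragraph
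proof with no case analysis. The tasks are sorted into at most $m$ nonempty
piles, and the equilibrium condition says that the robots hold the $n$ heaviest.
Under the same assumptions, a different sorting gives the bound
$\max(\min(m,2n-1)/n,1)$, which we show is attained for every $m$ and $n$. We
also give short self-contained proofs of their guarantees for best response and
log-linear learning, which allow several stations and arbitrary nonnegative,
nondecreasing value functions.
\end{abstract}

\section{Introduction}

A team of robots often has to divide among its members a set of tasks that are
available only at particular places and times. The number of joint plans is
exponential in the size of the team, so it is attractive to let each robot
revise its own trajectory in response to the others. One then needs to know how
much value is lost at a plan that no single robot can improve.

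This question has been studied extensively for coverage objectives. Nemhauser,
Wolsey, and Fisher \cite{NWF} showed that, for a nonnegative, nondecreasing
submodular function, an $n$-element set that no single exchange improves is
within a factor $2-1/n$ of the best $n$-element set. Vetta \cite{Vetta} obtained
a factor $2$ for valid utility games with nondecreasing welfare. Later work
determines how the efficiency of covering games depends on the utilities and on
the information available to the agents (e.g., \cite{Gairing,RPM,SB}). There is
also a classical theory of how equilibria are reached. In a finite potential
game, every sequence of strict improvements terminates \cite{MS}, and log-linear
learning with small noise concentrates on the maximizers of the potential
\cite{Blume,Young}.

Building on \cite{BYA}, Yaz{\i}c{\i}o\u{g}lu, Bhat, and Aksaray \cite{YBA}
designed a potential game for the \emph{distributed task execution} (DTE)
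problem and proved three theorems about it. The first two are guarantees for
best response and log-linear learning, which they deduce from the classical
theory. The third, which we take as the main theorem because it needs an
argument specific to the game, concerns $n$ robots at a single station and $m$
simple tasks. It bounds the price of anarchy by $\max(m/n,1)$. The factors $2$
and $2-1/n$ do not imply this bound when $m<2n-1$. The proof in \cite{YBA}, the
only earlier one we know, separates two cases. In the harder case it counts the
completed tasks, estimates the completed and the missed value separately, and
combines the estimates through six displayed inequalities.

This paper replaces that calculation by one comparison of means. We keep the
deviation used in \cite{YBA}, in which a robot leaves its trajectory to serve a
missed task, but we change the bookkeeping. Instead of adding up marginal
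utilities, we credit every completed task to one robot that serves it. The
robots' piles of tasks then add up to exactly the value of the plan, and each of
them weighs at least as much as any missed task that could be served. The
theorem follows at once (Theorem~\ref{thm:poa}). The last step is the averaging
by which envy-freeness implies proportionality in fair division (e.g.,
\cite{BT}). The same device, together with an example, gives the exact worst
case for a single station and simple tasks (Theorem~\ref{thm:tight}); the
constant $2-1/n$ that appears there is the one from \cite{NWF}. So that all
three theorems of \cite{YBA} are proved here, we also derive the two learning
guarantees directly, using classical ideas. No proof below depends on a cited
result.

Section~\ref{sec:prob} recalls the DTE problem, Section~\ref{sec:prelim} fixes
the game theoretic terms, and Section~\ref{sec:design} describes the game.
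Section~\ref{sec:learn} contains the theorems, the first three numbered as in
\cite{YBA}. The main proof is in Section~\ref{sec:poa} and does not use
Theorems~\ref{thm:br} and~\ref{thm:lll}. Section~\ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:prob}

\subsection{Notation}
There are $n\ge1$ robots $r_1,\dots,r_n$ and $m\ge1$ tasks
$\tau_1,\dots,\tau_m$. For a tuple $\p=(\p_1,\dots,\p_n)$, we write $\p_{-i}$
for the tuple with its $i$th entry omitted. Vectors are compared entry by entry.

\subsection{Formulation}
The model is that of \cite{YBA}. The robots move on the obstacle-free cells of a
finite two-dimensional grid, changing each coordinate by at most one per time
step. An episode lasts $T$ steps, and robot $r_i$ has a station $\sigma_i$. Its
set $\PP_i$ of \emph{feasible trajectories} consists of all such walks
$\p_i=(p_i^0,\dots,p_i^T)$ with $p_i^0=p_i^T=\sigma_i$. In particular, robots
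with the same station have the same feasible trajectories. A \emph{plan} is an
element of $\PP=\PP_1\times\dots\times\PP_n$.

Task $\tau_j$ has a location $\ell_j$, integer arrival and departure times
$0\le t_j^a<t_j^d\le T$, and a value function $v_j$. A trajectory $\p_i$
\emph{serves $\tau_j$ at time $t$} if
\[
p_i^t=p_i^{t+1}=\ell_j \quad\text{and}\quad t_j^a\le t<t_j^d .
\]
Tasks at the same location have disjoint time windows; Section~\ref{sec:overlap}
removes this restriction. Let $\mathbf{c}_j(\p)$ be the vector that lists, for
each time in the window of $\tau_j$, the number of robots serving $\tau_j$ at
that time. The function $v_j$ is a nonnegative, nondecreasing function of this
vector. The value of a plan and the optimal value are
\[
f(\p)=\sum_{j=1}^m v_j(\mathbf{c}_j(\p)),
\qquad
f^*=\max_{\p\in\PP}f(\p).
\]

\section{Game Theory Preliminaries}
\label{sec:prelim}

Consider a game $\Gamma$ with finite action space $A=A_1\times\dots\times A_n$
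and utilities $U_i\colon A\to\mathbb{R}$. A profile is a \emph{Nash equilibrium}
if no player gains by changing only its own action. A function $\phi$ on $A$ is
a \emph{potential} if every such change alters $\phi$ and the utility of the
moving player by the same amount. The equilibria are then exactly the profiles
at which no unilateral change increases $\phi$. If $\phi\ge0$ and $A^*$ is the
set of equilibria, the \emph{price of anarchy} is
\[
\PoA(\Gamma)=\frac{\max_{a\in A^*}\phi(a)}{\min_{a\in A^*}\phi(a)} .
\]
We read $0/0$ as $1$ and, for $x>0$, we read $x/0$ as $\infty$ and $x/\infty$
as $0$.

\section{Game Design}
\label{sec:design}

This section describes the game $\GD$ of \cite{YBA}, whose players are the
robots.

\subsection{Action Space Design}
The action set $A_i$ is a subset of $\PP_i$ of minimum size with the following
property:
\begin{equation}
\label{eq:dom}
\begin{gathered}
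\text{for every $\q_i\in\PP_i$, some $\p_i\in A_i$ serves each task}\\
\text{at all the times at which $\q_i$ serves it.}
\end{gathered}
\end{equation}
We use only \eqref{eq:dom}, and never minimality. Replacing every trajectory of
an optimal plan by an action given by \eqref{eq:dom} lowers no entry of any
$\mathbf{c}_j$. Since the $v_j$ are nondecreasing,
\begin{equation}
\label{eq:max}
\max_{\p\in A}f(\p)=f^* .
\end{equation}

\subsection{Utility Design}
Each robot is paid its marginal contribution \cite{TW},
\begin{equation}
\label{eq:util}
U_i(\p)=f(\p)-f(\p_{-i}),
\end{equation}
where $f(\p_{-i})$ is the value obtained when $r_i$ is not counted. The
subtracted term does not depend on $\p_i$, so $f$ is a potential. A maximizer of
$f$ on $A$ is therefore an equilibrium, and \eqref{eq:max} gives
\begin{equation}
\label{eq:poa}
\PoA(\GD)=\frac{f^*}{\min_{\p\in A^*}f(\p)} .
\end{equation}

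\subsection{Overlapping Time Windows}
\label{sec:overlap}
If several tasks can be active in one cell, \cite[Section 4.4]{YBA} extends each
trajectory, in all possible ways, by a choice of one active task at every stay
where there is one. Only the chosen task counts as served. Property
\eqref{eq:dom} persists, because $\p_i$ can copy the choices made along $\q_i$.
Robots with the same station still have the same extended feasible trajectories.
Hence all the proofs below apply to this version as well.

\section{Learning Dynamics}
\label{sec:learn}

The robots start from any $\p(0)\in A$. In each round $k$, one robot is selected
independently of the past, $r_i$ with a fixed probability $\rho_i>0$ (for
instance $1/n$). Only this robot may change its action, and it uses one of two
rules.
\begin{itemize}
\item \emph{Best response} (BR): it keeps its action if that action maximizes
$U_i(\cdot,\p_{-i}(k))$ on $A_i$, and otherwise moves to a random maximizer.
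\item \emph{Log-linear learning} (LLL) with noise $\epsilon>0$: it draws
$\p_i\in A_i$ with probability proportional to
$\exp(U_i(\p_i,\p_{-i}(k))/\epsilon)$.
\end{itemize}
The guarantee for BR follows from the finite improvement argument of \cite{MS}.

\begin{theorem}[{\cite[Theorem 1]{YBA}}]
\label{thm:br}
Let $\GD$ satisfy \eqref{eq:dom} and \eqref{eq:util}. Under BR, almost surely
\[
\lim_{k\to\infty}f(\p(k))\ge \frac{f^*}{\PoA(\GD)} .
\]
\end{theorem}

\begin{proof}
Every change of action strictly increases $f$, and $A$ is finite, so $\p(k)$ is
eventually constant. Almost surely every robot is selected infinitely often, and
then the final plan is an equilibrium. Apply \eqref{eq:poa}.
\end{proof}

The guarantee for LLL is usually obtained from the Gibbs stationary distribution
\cite{Blume} and the convergence theorem for Markov chains. We do both steps at
once by applying the classical shrinking-range argument (e.g., \cite{KS}) to the
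probabilities divided by the Gibbs weights.

\begin{theorem}[{\cite[Theorem 2]{YBA}}]
\label{thm:lll}
Let $\GD$ satisfy \eqref{eq:dom} and \eqref{eq:util}. Under LLL,
\[
\lim_{\epsilon\to0^+}\lim_{k\to\infty}\Pr[f(\p(k))=f^*]=1 .
\]
\end{theorem}

\begin{proof}
Fix $\epsilon$. For $\p\in A$, put $w(\p)=e^{f(\p)/\epsilon}$ and
$h_k(\p)=\Pr[\p(k)=\p]/w(\p)$. By \eqref{eq:util}, the selected robot draws its
action with probability proportional to $w$. Hence
\[
h_{k+1}(\p)=\sum_{i=1}^n\rho_i\,
\frac{\sum_{\q\in A:\,\q_{-i}=\p_{-i}}w(\q)\,h_k(\q)}
     {\sum_{\q\in A:\,\q_{-i}=\p_{-i}}w(\q)} .
\]
This is an average of $h_k$, with fixed positive weights, over the plans that
differ from $\p$ in at most one action. Thus $h_{k+n}(\p)$ is an average of
$h_k$ over all of $A$, with weights at least some $\delta>0$ independent of $k$
and $\p$. The intervals $[\min h_k,\max h_k]$ are therefore nested, and they
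lose at least a fraction $\delta$ of their length every $n$ rounds. So $h_k$
tends to a constant. Since probabilities sum to one, \eqref{eq:max} gives
\[
\lim_{k\to\infty}\Pr[\p(k)=\p]=\frac{w(\p)}{\sum_{\q\in A}w(\q)}
\le e^{(f(\p)-f^*)/\epsilon}.
\]
As $\epsilon\to0^+$, this tends to zero for each of the finitely many suboptimal
$\p$.
\end{proof}

\subsection{Price of Anarchy}
\label{sec:poa}

For general tasks the price of anarchy is unbounded \cite[Example 3]{YBA}. The
main theorem concerns the following class.

\begin{definition}[Simple task]
A task $\tau_j$ is \emph{simple} if it yields a fixed value $\bar v_j>0$ when
some robot serves it at least once, and yields $0$ otherwise. In the first case
it is \emph{completed}.
\end{definition}

We will sort simple tasks into disjoint, possibly empty sets called
\emph{piles}. The \emph{weight} of a pile is the sum of $\bar v_j$ over its
tasks. If there are at least $n$ piles and at most $N$ of them are nonempty,
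then
\begin{equation}
\label{eq:avg}
\text{total weight}\;\le\;\frac{\max(N,n)}{n}\cdot
\text{weight of the $n$ heaviest piles}.
\end{equation}
Indeed, after adding or deleting empty piles there are exactly $\max(N,n)$
piles, and their mean weight is at most the mean weight of the $n$ heaviest.

\begin{theorem}[{\cite[Theorem 3]{YBA}}]
\label{thm:poa}
Let $\GD$ satisfy \eqref{eq:dom} and \eqref{eq:util}. If the $n$ robots share
one station and the $m$ tasks are simple, then
\[
\PoA(\GD)\le\max\left(\frac mn,\,1\right).
\]
\end{theorem}

\begin{proof}
Let $\p$ be an equilibrium and $\q$ an optimal plan. Give each robot a pile, and
put every task completed under $\p$ on the pile of one robot that serves it. Let
every other task completed under $\q$ form an extra pile by itself. By
\eqref{eq:dom} and the common station, any robot can switch to an action that
serves any given extra pile, and the team then gains that pile and loses at most
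the robot's own. No switch increases $f$, so the robots' piles, which together
weigh $f(\p)$, are the $n$ heaviest. At most $m$ piles are nonempty and their
total weight is at least $f^*$, so \eqref{eq:avg} gives
$f^*\le\max(m/n,1)\,f(\p)$.
\end{proof}

The proof does not ask whether all tasks are completed, whether every robot is
indispensable for some task, or how many tasks are missed. It also covers tasks
that no feasible trajectory can serve, since these are put on no pile. The
argument in \cite{YBA} needs such tasks to be discarded first.

\subsection{Tight Bound}

When $m$ is large, it is better to group the remaining tasks by the optimal
trajectory that serves them. This recovers the factor $2-1/n$ of \cite{NWF}
together with Theorem~\ref{thm:poa}. An example shows that the smaller of the
two bounds is the exact worst case.

\begin{theorem}
\label{thm:tight}
Under the assumptions of Theorem~\ref{thm:poa},
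\[
\PoA(\GD)\le\max\left(\frac{\min(m,\,2n-1)}{n},\,1\right).
\]
For all $m,n\ge1$, equality holds for some grid, episode length, and set of $m$
simple tasks.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $\p$, $\q$, and the robots' piles $B_1,\dots,B_n$ as in
the previous proof, with the robots numbered so that $B_n$ is the lightest. Keep
$B_1,\dots,B_{n-1}$. Sort the tasks that are completed under $\q$ and lie
outside these $n-1$ piles into new piles $Q_1,\dots,Q_n$, so that $\q_i$ serves
every task in $Q_i$. For each $i$, robot $r_n$ can switch to an action that
serves all of $Q_i$, after which $B_1,\dots,B_{n-1},Q_i$ are all completed.
Hence no $Q_i$ is heavier than $B_n$, and the $n$ heaviest of
$B_1,\dots,B_{n-1},Q_1,\dots,Q_n$ weigh at most $f(\p)$. These $2n-1$ piles
weigh at least $f^*$ in total. Apply \eqref{eq:avg} with $N=\min(m,2n-1)$.

\emph{Equality.} The price of anarchy is at least $1$, so we may assume
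$m\ge n$. Let $d=\min(m-n+1,\,n)$ and $T=2m+2d-1$, so that $m-d\ge n-1$ and
$T<4m$. Use the obstacle-free grid $\{1,\dots,2m+1\}\times\{1,\dots,m\}$ with
the station at $(m+1,1)$, and the following simple tasks of value $1$:
\begin{itemize}
\item $d$ \emph{east} tasks at $(2m+1,y)$, $1\le y\le d$, with $t^a=0$ and
$t^d=T$;
\item $m-d$ \emph{west} tasks at $(1,y)$, $1\le y\le m-d$, with $t^a=m$ and
$t^d=m+1$.
\end{itemize}
Every task is exactly $m$ steps from the station. Thus every task can be served,
and service is possible only at times $m,\dots,T-m-1$.

For each task, every robot has an action that serves this task and no other. For
a west task, any action that serves it will do, and \eqref{eq:dom} supplies one:
the other west tasks are active only at the same time, and a round trip through
both sides takes at least $4m>T$ steps. For an east task, \eqref{eq:dom}
supplies an action that serves it at all of the times $m,\dots,T-m-1$.

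Using these actions, assign $d$ robots to the $d$ east tasks and the other $n-d$
robots to distinct west tasks. This plan has value $n$. If one robot deviates,
the others still complete $n-1$ tasks, including at least $d-1$ east tasks. The
new action serves either a single west task or only east tasks, so it adds at
most one task to these. The plan is therefore an equilibrium.

On the other hand, one robot can complete all the east tasks in $T$ steps: $m$
steps out, $d$ stays separated by $d-1$ moves, and $m$ steps back. The other
$n-1$ robots can complete distinct west tasks. Hence
$f^*\ge d+n-1=\min(m,2n-1)$, and \eqref{eq:poa} gives equality.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For a single station and simple tasks, the price of anarchy bound of \cite{YBA}
reduces to the observation that the robots at an equilibrium hold the $n$
heaviest piles in a suitable sorting of the tasks. A second sorting and a
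matching example determine the worst case for every $m$ and $n$. Both sortings
rely on any robot being able to take over the work of any other and to complete
it unaided. They give no bound for several stations or for tasks that require
cooperation, although Theorems~\ref{thm:br} and~\ref{thm:lll} hold in those
settings too.

\end{document}
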